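\documentclass[12pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ds}{\mathrel{\underset{\sim}{\sqsubset}}}
\newcommand{\nds}{\mathrel{\not\ds}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PI}{\mathcal{P}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\BA}{\mathbb{B}}
\newcommand{\DL}[1]{\ensuremath{\mathcal{#1}}}

\begin{document}

\title{Limits of KLM-Style Representation in\\ Defeasible Description Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far representation results in the style of Kraus, Lehmann and Magidor (KLM) extend to the twelve description logics obtained from \DL{ALC} by optionally adding nominals, inverse roles, and qualified functionality or number restrictions. Contrary to the theorems stated by Britz et al., the KLM postulates alone are insufficient already for \DL{ALC}. For eleven of the logics, we characterise the defeasible subsumption relations of preferential interpretations by rules with at most three left-hand concepts each. For the twelfth, \DL{ALCOIQ}, no set of rules with boundedly many left-hand concepts does so, whatever its side conditions. One nominal, one role with its inverse and the number two suffice for this lower bound. We also give an infinite sequence of postulates that does characterise \DL{ALCOIQ}, and whose sizes match the lower bound exactly. For modular interpretations, three left-hand concepts suffice in all twelve logics. Finally, preferential entailment has a sound and complete calculus on defeasible inclusions, with boundedly many premises per rule, in exactly the six logics without nominals.
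\end{abstract}

\section{Introduction}

Description logics (DLs) can describe classes, relate their members, name individuals and count. Defeasible DLs add statements about the typical members of a class, and these interact with counting. Suppose that the directors of a company include a typical engineer, a typical lawyer and a typical accountant. If the company has only two directors, then one of them is typical of two professions, and is therefore a typical member of their union. With three directors, the conclusion does not follow.

The usual account of typicality is the preferential approach of Kraus, Lehmann and Magidor~\cite{KLM,LM}. Much of its authority comes from \emph{representation results}: a short list of postulates holds of a conditional relation exactly when the relation arises from a preference order. The approach has been carried over to \DL{ALC}~\cite{Britz19,Giordano09} and to far more expressive DLs~\cite{Bonatti,CS21,Giordano14}. For \DL{ALC}, Britz et al.~\cite[Theorems~1 and~2]{Britz19} state representation results for orders on the domain of an interpretation, and they stress that no postulate specific to the DL is required.\footnote{All references to that work are to the arXiv version.}

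We ask how far this can be taken. After correcting the \DL{ALC} case, which needs one more postulate, we (\emph{i})~extend it to twelve logics between \DL{ALC} and \DL{ALCOIQ}; (\emph{ii})~prove that \DL{ALCOIQ} needs postulates of unbounded size, as do the concept languages underlying OWL~DL and OWL~2~DL; and (\emph{iii})~prove that rule-based calculi for entailment meet their limit earlier, at the first nominal. The table summarises the outcome. The \emph{width} of a rule is the number of concepts that occur in it as left-hand sides of defeasible inclusions.

\begin{center}
\begin{tabular}{l|c|c|c}
 & \multicolumn{2}{c|}{Width of a characterisation} & Premises per rule\\
Logics & modular & preferential & for entailment\\ \hline
the six without nominals & $\leq 3$ & $\leq 3$ & $\leq 2$\\
five of the six with nominals & $\leq 3$ & $\leq 3$ & unbounded\\
\DL{ALCOIQ} & $\leq 3$ & unbounded & unbounded
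\end{tabular}
\end{center}

Section~\ref{Prelim} fixes the notation. Section~\ref{Rep} introduces the additional postulates and states the representation results, which rest on a criterion valid for every Boolean-closed first-order concept language. The lower bounds on width are in Section~\ref{Lower}, and entailment is treated in Section~\ref{Ent}. We then discuss related work (Section~\ref{Related}) and conclude. The theorems are proved in the appendices.

\section{Logical preliminaries}\label{Prelim}

A vocabulary consists of finite non-empty sets of concept names, role names and individual names. Interpretations $\I=\langle\Delta^\I,\cdot^\I\rangle$ are as usual. A \emph{role} $R$ is a role name or, in a logic with inverse roles (letter \DL{I}), the inverse $r^-$ of one. If $(x,y)\in R^\I$, then $y$ is an \emph{$R$-neighbour} of $x$. Concepts are given by
\[
C ::= \top\mid\bot\mid A\mid\{a\}\mid\lnot C\mid C\sqcap C\mid C\sqcup C\mid{\geq}n\,R.C .
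\]
The nominal $\{a\}$ denotes $\{a^\I\}$ and is available only in logics with the letter \DL{O}. The concept ${\geq}n\,R.C$ holds of the objects with at least $n$ $R$-neighbours in $C^\I$. We allow only $n=1$ (no counting), or $n\in\{1,2\}$ (qualified functionality, \DL{F}), or every $n\geq1$ (\DL{Q}). These choices give \emph{the twelve logics}. We write $\exists R.C$ for ${\geq}1\,R.C$, $\forall R.C$ for $\lnot\exists R.\lnot C$, and ${\leq}n\,R.C$ for $\lnot{\geq}(n+1)\,R.C$.

More generally, a \emph{first-order concept language} $\Lang$ is a set of first-order formulas over the vocabulary, in one free variable and with equality allowed, that contains $\top$ and $\bot$ and is closed under the Boolean connectives. The twelve logics are examples. The \emph{type} of an object is the set of concepts of $\Lang$ that it satisfies. An \emph{atom} of $\I$ is a non-empty extension $E^\I$ all of whose elements have the same type.

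A \emph{defeasible concept inclusion} (DCI) is a statement $C\ds D$. The same symbol denotes binary relations on $\Lang$.

\begin{definition}[Preferential and Rational Relations]
A relation $\ds$ on $\Lang$ is \textbf{preferential} if $\top\nds\bot$ and it satisfies
\begin{gather*}
\text{(Ref)}\ C\ds C\qquad
\text{(LLE)}\ \frac{\models C\equiv D,\ C\ds E}{D\ds E}\qquad
\text{(RW)}\ \frac{C\ds D,\ \models D\sqsubseteq E}{C\ds E}\\[1ex]
\text{(And)}\ \frac{C\ds D,\ C\ds E}{C\ds D\sqcap E}\qquad
\text{(Or)}\ \frac{C\ds E,\ D\ds E}{C\sqcup D\ds E}\qquad
\text{(CM)}\ \frac{C\ds D,\ C\ds E}{C\sqcap D\ds E}.
\end{gather*}
It is \textbf{rational} if it also satisfies (RM): $C\ds E$ and $C\nds\lnot D$ imply $C\sqcap D\ds E$.
\end{definition}

\begin{definition}[Preferential and Modular Interpretations]
A \textbf{preferential interpretation} $\PI$ is an interpretation with a strict partial order $\prec$ on its domain that is smooth: for each $C\in\Lang$, every non-minimal element of $C^\PI$ lies above a minimal one. It is \textbf{modular} if incomparability is transitive. It \textbf{satisfies} $C\ds D$ if $\min_\prec C^\PI\subseteq D^\PI$, and it \textbf{induces} the relation formed by all such pairs $(C,D)$.
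\end{definition}

This is smoothness in the sense of~\cite{KLM}. Definition~5 of~\cite{Britz19} asks only that non-empty extensions have minimal elements, but the proof of (CM) there uses the stronger form. Our negative results hold under either reading, and also if only well-founded or only finite interpretations are admitted.

A concept $C$ is \emph{null} for $\ds$ if $C\ds\bot$. In an induced relation, the null concepts are those with empty extension. We therefore identify a classical inclusion $C\sqsubseteq D$ with $C\sqcap\lnot D\ds\bot$.

\section{Representation in expressive DLs}\label{Rep}

\subsection{Properties beyond those of KLM}

We begin by showing that Theorems~1 and~2 of~\cite{Britz19} cannot hold as stated.

\begin{proposition}\label{Prop:Norm}
Some rational relation on the concepts of \DL{ALC} is induced by no preferential interpretation.
\end{proposition}

To see this, take $\Delta^\I=\{x,y\}$, $r^\I=\{(x,y)\}$ and $A^\I=\{y\}$, and put $C\ds D$ iff $x\in(\lnot C\sqcup D)^\I$. This is material implication at a single object, so it is rational. Here $A$ is null and $\exists r.A$ is not, whereas $\exists r.A$ is empty in every interpretation in which $A$ is.

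The example also works if the classical premises of (LLE) and (RW) are read as true in $\I$, or as the corresponding DCIs. The gap in~\cite[Appendix~B.2]{Britz19} is that the canonical model uses only interpretations in which all null concepts are empty, while the witnesses obtained there by compactness need not lie in such interpretations. Thus the first property below, which comes from Britz, Meyer and Varzinczak~\cite{BMV}, has to be postulated. The second is needed for nominals.

\begin{itemize}
\item[] (Norm)\quad If $C\ds\bot$, then $\exists R.C\ds\bot$, for every role $R$ of the logic.
\item[] (Nom)\quad Exactly one of $\{a\}\sqcap C\ds\bot$ and $\{a\}\sqcap\lnot C\ds\bot$ holds.
\end{itemize}

These two concern only emptiness. The argument about the directors constrains typicality itself.

\begin{definition}[Capacity]
Let $m\geq1$. A concept $E$ \textbf{has capacity} $m$ in $\ds$ if, for all $C_0,\ldots,C_m\in\Lang$,
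\[
C_i\nds\lnot E\ \text{ for every } i\qquad\text{implies}\qquad C_i\sqcup C_j\nds\lnot E\ \text{ for some } i<j .
\]
The concept $E$ is \textbf{$m$-bounded} if $|E^\I|\leq m$ in every interpretation $\I$.
\end{definition}

\begin{itemize}
\item[] (Exp)\quad Every nominal has capacity $1$.
\item[] (Cap$_m$)\quad Every $m$-bounded concept has capacity $m$.
\end{itemize}

Being $m$-bounded is a classical side condition, like those of (LLE) and (RW). The opening example is an instance of (Cap$_2$), with
\[
E=\exists\mathsf{hasDirector}^-.(\{\mathsf{acme}\}\sqcap{\leq}2\,\mathsf{hasDirector}.\top).
\]

\subsection{Carriers and representation results}

The KLM construction gives a valuation many copies, placed at different points of the order. A DL may forbid the copying of an object. We separate the classical question of which objects can exist from the question of how many copies the order needs.

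\begin{definition}[Carrier]
A \textbf{carrier} of $\ds$ is an interpretation $\I$ such that, for every $C\in\Lang$, $C^\I=\emptyset$ iff $C\ds\bot$. It is \textbf{sufficient} if, whenever $E^\I$ is a finite atom, $E$ has capacity $|E^\I|$ in $\ds$.
\end{definition}

\begin{theorem}[General Representation Result]\label{Thm:General}
Let $\ds$ be a relation on a first-order concept language.
\begin{enumerate}
\item It is induced by a preferential interpretation iff it is preferential and has a sufficient carrier.
\item It is induced by a modular interpretation iff it is rational and has a carrier.
\end{enumerate}
\end{theorem}

For the twelve logics, the existence of such carriers can be expressed by postulates. Call a relation \emph{admissible} if it satisfies (Norm) and, when the logic has nominals, (Nom).

\begin{theorem}[Representation Result for the Twelve Logics]\label{Thm:Twelve}
In each of the twelve logics, a relation is induced by a modular interpretation iff it is rational and admissible. It is induced by a preferential interpretation iff it is preferential, admissible, and satisfies:
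\begin{enumerate}
\item nothing further, in the six logics without nominals;
\item (Exp), in \DL{ALCO}, \DL{ALCOI}, \DL{ALCOF} and \DL{ALCOQ};
\item (Cap$_1$), in \DL{ALCOIF};
\item (Cap$_m$) for every $m\geq1$, in \DL{ALCOIQ}.
\end{enumerate}
\end{theorem}

\begin{remark}\label{Rem:SH}
Fix a set of role inclusions and transitivity axioms over the roles of the logic, admit only its models as interpretations, and allow counting only on simple roles (those with no transitive subrole). Then Theorem~\ref{Thm:Twelve} holds unchanged. It thus covers \DL{SHIQ}, \DL{SHOI}, \DL{SHOQ} and \DL{SHOIQ}.
\end{remark}

\section{Lower bounds for preferential subsumption}\label{Lower}

The last case of Theorem~\ref{Thm:Twelve} uses ever larger postulates. To show that this cannot be avoided, we adopt a generous notion of postulate.

\begin{definition}[Rule and Width]
A \textbf{rule} is a finite disjunction of conditions $C\ds D$ and $C\nds D$, with $C,D\in\Lang$. Its \textbf{width} is the number of distinct concepts occurring as left-hand sides. It is \textbf{sound} if it holds of every relation induced by a preferential interpretation. A set of rules \textbf{characterises} a class of relations if exactly the members of the class satisfy it.
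\end{definition}

We identify a postulate with the set of rules formed by its instances. Sets of rules need not be finite or decidable, so arbitrary side conditions on the concepts are allowed. The KLM properties, (Norm), (Nom) and (Exp) have width at most $3$, and (Cap$_m$) has width at most $(m+1)+\binom{m+1}{2}=\binom{m+2}{2}$.

\begin{theorem}[Width Lower Bound]\label{Thm:Width}
Let $k\geq2$, $d\geq1$ and $m=k^d$. Let $\Lang$ be a first-order concept language containing the \DL{ALCOI} concepts and ${\leq}k\,r.\top$, for some role name $r$. There is a preferential relation on $\Lang$ that satisfies every sound rule of width less than $\binom{m+2}{2}$ and is induced by no preferential interpretation.
\end{theorem}

The relation describes a tree with $m$ indistinguishable leaves, and demands $m+1$ different positions for them in the order. Any one of $\binom{m+2}{2}$ small changes, affecting pairwise disjoint sets of left-hand sides, reduces the demand to $m$.

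\begin{corollary}\label{Cor:Width}
\begin{enumerate}
\item If a first-order concept language contains the \DL{ALCOI} concepts and ${\leq}2\,r.\top$, then no set of rules of bounded width characterises the relations induced by its preferential interpretations. This applies to \DL{ALCOIQ} and to the concept languages of \DL{SHOIN} and \DL{SROIQ}.
\item In \DL{ALCOIQ}, for every $m\geq2$, (Cap$_m$) does not follow from the sound rules of width less than $\binom{m+2}{2}$.
\end{enumerate}
\end{corollary}

Given nominals and inverse roles, the boundary therefore lies between ``at most one'' and ``at most two''.

Some postulates in the literature, such as Freund's~\cite{Freund}, assert the existence of suitable formulas and so are not rules. Allowing quantifiers does not remove the obstacle. A \emph{quantified postulate} is a first-order sentence whose variables range over concepts and whose atomic formulas are $s\ds t$, where $s$ and $t$ are built from variables, $\top$, $\bot$ and nominals by the constructors of \DL{ALCOIQ}.

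\begin{theorem}[Quantified Postulates]\label{Thm:Quant}
Let $q\geq1$, and let the vocabulary have more than $2^{q+1}$ concept names. No set consisting of rules of width at most $q$ and quantified postulates of quantifier rank at most $q$ characterises the relations induced by preferential \DL{ALCOIQ} interpretations.
\end{theorem}

\section{Nominals in entailment}\label{Ent}

A \emph{knowledge base} $\KB$ is a finite set of DCIs. It \emph{preferentially entails} a DCI $\alpha$ if all preferential interpretations satisfying $\KB$ satisfy $\alpha$; \emph{modular entailment} is defined likewise. One use of a representation result is to identify entailment with closure under the postulates~\cite[Lemma~4]{Britz19}. With (Norm) added, this works in the absence of nominals.

\begin{corollary}\label{Cor:Calculus}
In the six logics without nominals, $\KB$ preferentially entails $\alpha$ iff $\alpha$ is derivable from $\KB$ by (Ref), (LLE), (RW), (And), (Or), (CM) and (Norm).
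\end{corollary}

The postulates (Nom) and (Exp) involve case distinctions, so they do not yield such a calculus. We show that no bounded substitute exists.

\begin{definition}[Derivation]
A \textbf{$k$-ary derivation} from $\KB$ is a finite sequence of DCIs, each of which belongs to $\KB$ or is modularly entailed by at most $k$ earlier ones.
\end{definition}

This covers every calculus on DCIs whose rules have at most $k$ premises and are sound for preferential or for modular entailment.

\begin{theorem}[Premise Lower Bound]\label{Thm:Premises}
In each of the six logics with nominals and for every $n\geq2$, there are a knowledge base $\KB_n$ with $n+2$ axioms and a DCI $\alpha$ such that $\KB_n$ preferentially entails $\alpha$, but $\alpha$ has no $(n-2)$-ary derivation from $\KB_n$. Both are in \DL{ALCO} and use one concept name, one role name and one individual name.
\end{theorem}

A single step with $n+2$ premises derives $\alpha$, so the bound is tight up to an additive constant. The knowledge base describes a chain of implications ``if $A_i$ is non-empty, then so is $A_{i+1}$'', which the nominal makes contradictory at its end. The proof shows that DCIs cannot summarise long parts of the chain. The theorem says nothing against tableaux or other systems with hypothetical reasoning.

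\section{Related work}\label{Related}

The closest work is that of Britz et al.~\cite{Britz19}, whose framework we use. Earlier, Britz, Meyer and Varzinczak~\cite{BMV} added necessitation to the KLM properties and proved a representation result for a modal preferential semantics. The \DL{ALC} case of Theorem~\ref{Thm:Twelve} is essentially their idea, applied to orders on the domain. Giordano et al.~\cite{Giordano09} characterise typicality through selection functions on a given domain, a setting in which the number of objects of each type is not at issue.

Kraus et al.~\cite{KLM} already observed that copies of valuations can be necessary. Models without copies were studied by Freund~\cite{Freund}, and the role of copies more generally by Schlechta~\cite{Schlechta}. The postulate (Exp) is Sen's expansion condition $\gamma$~\cite{Sen}, restricted to named objects. The proof of Theorem~\ref{Thm:General} adapts the normal worlds and the ordering of~\cite{KLM}. It labels objects by maximal ideals instead of single formulas, which keeps the number of copies within the available supply.

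Nominals, inverse roles and counting are known to bound the sizes of concepts jointly~\cite{Tobies}, and the kernel in Lemma~\ref{Lem:Inflate} resembles the new nominals of Horrocks and Sattler~\cite{HS}. In the defeasible setting, Giordano et al.~\cite{Giordano14} show that \DL{SHOIQ} knowledge bases can lack canonical models. Bonatti~\cite{Bonatti} and Casini and Straccia~\cite{CS21} define forms of rational entailment for logics as expressive as \DL{SROIQ}. To our knowledge, neither a characterisation of the induced relations for such logics nor a lower bound on one has been given before.

Non-characterisability results are known in belief revision. Schlechta~\cite{Schlechta} and Ben-Naim~\cite{BenNaim} use operators that are representable locally but not globally, which is also the pattern of Theorem~\ref{Thm:Width}. Tur\'an and Yaggie~\cite{TY} use games from finite model theory, as we do for Theorem~\ref{Thm:Quant}. The method of Theorem~\ref{Thm:Premises}, exhibiting a set closed under $k$-ary consequence but not under consequence, is that of Casanova, Fagin and Papadimitriou~\cite{CFP}.

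\section{Concluding remarks}

For the twelve logics considered, we have established that:
\begin{enumerate}
\item the relations of modular interpretations are always characterised by rules of width three;
\item so are those of preferential interpretations, except in \DL{ALCOIQ}, where no bounded width suffices and the capacity postulates complete the characterisation;
\item preferential entailment has a calculus on DCIs with boundedly many premises per rule exactly when nominals are absent.
\end{enumerate}

The interpretations we construct for the positive results need not be finite or well-founded. We also leave open an explicit list of postulates for \DL{SHOIN} and \DL{SROIQ}. By Theorem~\ref{Thm:General}, what remains there is a classical question: which sets of concepts can be the empty ones in an interpretation, and how large its finite atoms can then be.

\appendix

\section{Proof of Theorem~\ref{Thm:General}}

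Lemmas that appear only in the appendices carry a $(*)$.

\subsection{Only-if part}\label{App:Sound}

Let $\PI$ induce $\ds$. Its underlying interpretation is a carrier. Smooth strict partial orders satisfy the preferential properties~\cite{KLM}, and modular ones also satisfy (RM)~\cite{LM}; those arguments involve only Boolean operations on extensions.

For sufficiency, we show that $E$ has capacity $m$ whenever $|E^\PI|\leq m$. If $C_i\nds\lnot E$ for $0\leq i\leq m$, choose $x_i\in E^\PI\cap\min_\prec C_i^\PI$. Then $x_i=x_j$ for some $i<j$. This object is minimal in $(C_i\sqcup C_j)^\PI$, so $C_i\sqcup C_j\nds\lnot E$. \qed

\subsection{If part, preferential case}

We use two derived properties of preferential relations from~\cite{KLM}:
\begin{itemize}
\item[] (S)\quad If $C\sqcap D\ds E$, then $C\ds\lnot D\sqcup E$.
\item[] (Eq)\quad If $C\ds D$, $D\ds C$ and $C\ds E$, then $D\ds E$.
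\end{itemize}

\begin{lemma}[$*$]\label{Lem:Null}
Let $\ds$ satisfy (Ref), (LLE), (RW), (And), (Or) and (CM). Finite disjunctions of null concepts are null. If $C$ is null, then $D\ds\lnot C$ for every $D$, and $D$ is null whenever $\models D\sqsubseteq C$.
\end{lemma}
\begin{proof}
The first claim follows from (Ref) and (Or). If $C$ is null, then $C\ds D$ by (RW), so $D\sqcap C$ is null by (CM) and (LLE). Now (S) and (RW) give $D\ds\lnot C$, and (LLE) gives the last claim.
\end{proof}

Let $\ds$ be preferential, with carrier $\I$. If $D^\I\subseteq E^\I$, then $D\sqcap\lnot E$ is null, so $C\ds D$ implies $C\ds E$ by Lemma~\ref{Lem:Null}, (And) and (RW). With (Ref) and (Eq), it follows that concepts with the same extension are interchangeable on both sides of $\ds$. We therefore identify concepts with their extensions. These form a countable Boolean algebra $\BA$ of sets, on which the preferential properties hold and whose only null member is $\emptyset$.

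Passing to an elementary extension of $\I$, we may assume:
\begin{itemize}
\item[(E1)] every subfamily of $\BA$ with the finite intersection property has a common element;
\item[(E2)] if $x$ lies in no finite member of $\BA$, then at least $2^{\aleph_0}$ objects have the type of $x$.
\end{itemize}
Indeed, for each ultrafilter of $\BA$, add to the elementary diagram of $\I$ a constant required to satisfy all its members. If all these members are infinite, add $2^{\aleph_0}$ such constants, required to be distinct. Every finite part of this theory is satisfiable in $\I$, so compactness applies. An elementary extension preserves emptiness and the finite sizes of concepts. It is thus still a carrier, and it is sufficient if $\I$ was.

Call $x$ \emph{normal for} $C$ if $x\in D$ whenever $C\ds D$. This depends only on the type of $x$, and it implies $x\in C$.

\begin{lemma}[$*$]\label{Lem:Normal}
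\begin{itemize}
\item[(N1)] If $C\nds D$, then some $x\notin D$ is normal for $C$.
\item[(N2)] If $x$ is normal for $C$ and $x\in D\subseteq C$, then $x$ is normal for $D$.
\item[(N3)] Let $x$ be normal for $D\subseteq C$. If $C\ds D$, or if $\ds$ is rational and $C\nds\lnot D$, then $x$ is normal for $C$.
\end{itemize}
\end{lemma}
\begin{proof}
For (N1), the family $\{G\mid C\ds G\}\cup\{\lnot D\}$ has the finite intersection property by (Ref), (And) and (RW), so (E1) applies. For (N2), $D\ds G$ gives $C\ds\lnot D\cup G$ by (S), whence $x\in G$. For (N3), $C\ds G$ gives $D\ds G$ by (CM) or (RM), respectively.
\end{proof}

An \emph{ideal} is a non-empty subset of $\BA$, possibly all of it, closed under finite unions and under subsets in $\BA$. A \emph{scope} of $x$ is an ideal $J$ such that $x\in\bigcup J$ and $x$ is normal for every member of $J$ that contains $x$. Objects of the same type have the same scopes. By Zorn's lemma, every scope extends to a maximal one.

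\begin{lemma}[$*$]\label{Lem:Label}
Suppose the carrier is sufficient. We can assign an ideal $J_x$ to each object $x$ so that:
\begin{enumerate}
\item $J_x$ is a maximal scope of $x$ if $x$ has a scope, and $J_x=\{\emptyset\}$ otherwise;
\item for every scope $J$ of $x$, some $y$ of the same type as $x$ has $J\subseteq J_y$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices that each realised type have at least as many objects as maximal scopes. There are at most $2^{\aleph_0}$ ideals, so (E2) settles the objects that lie in no finite member of $\BA$. Any other $x$ lies in a finite atom $E$, which is the set of objects of its type. Since $E$ is an atom, $x$ is normal for $C$ iff $C\nds\lnot E$.

Let $m=|E|$, and suppose $J_0,\ldots,J_m$ are distinct maximal scopes of $x$. For $i<j$, the ideal generated by $J_i\cup J_j$ is not a scope. Hence there are $G_{ij}\in J_i$, $G_{ji}\in J_j$ and $X_{ij}\in\BA$ such that $x\in X_{ij}\subseteq G_{ij}\cup G_{ji}$ and $x$ is not normal for $X_{ij}$. Choose $C_i\in J_i$ containing $x$ and including every $G_{ij}$ with $j\neq i$. Then $x$ is normal for each $C_i$ and, by (N2), for no $C_i\cup C_j$ with $i<j$. So $E$ does not have capacity $m$, a contradiction.
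\end{proof}

Given such an assignment, write $U_x=\bigcup J_x$ and define
\[
y\prec x\qquad\text{iff}\qquad J_x\subseteq J_y\ \text{ and }\ y\in U_y\setminus U_x .
\]
This relation is irreflexive. It is transitive, because $z\prec y\prec x$ gives $J_x\subseteq J_y\subseteq J_z$ and $z\in U_z\setminus U_y\subseteq U_z\setminus U_x$.

\begin{lemma}[$*$]\label{Lem:Min}
Let $x\in C$. If $C\in J_x$, then $x$ is minimal in $C$. Otherwise there is $y\prec x$ with $y\in C$ and $C\in J_y$.
\end{lemma}
\begin{proof}
If $C\in J_x$, every $y\prec x$ lies outside $U_x\supseteq C$. Assume now that $C\notin J_x$, and let $J'$ be the ideal generated by $J_x\cup\{C\}$.

We claim that $C\cup D\nds D$ for every $D\in J_x$. If $x$ has no scope, then $D=\emptyset$, and the claim holds because $C\neq\emptyset$. Otherwise, suppose $C\cup D\ds D$. For every $D'\in J_x$ that includes $D\cup\{x\}$, we get $C\cup D'\ds D'$ from (RW), (Ref) and (Or). As $x$ is normal for $D'$, (N3) makes it normal for $C\cup D'$. Every member of $J'$ is included in such a set $C\cup D'$. By (N2), $J'$ is then a scope of $x$, contradicting the maximality of $J_x$. This proves the claim.

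For $D\in J_x$, let $Y_D$ be the set of objects outside $D$ that are normal for $C\cup D$. It is included in $C$, is an intersection of members of $\BA$, and is non-empty by the claim and (N1). By (N2), $D\subseteq D'$ implies $Y_{D'}\subseteq Y_D$. Since $J_x$ is closed under finite unions, (E1) yields an object $y_0$ in every $Y_D$. Then $y_0\in C\setminus U_x$, and $J'$ is a scope of $y_0$ by (N2). Choose $y$ of the same type with $J'\subseteq J_y$. Then $y\in C\in J_y$ and $y\prec x$.
\end{proof}

Thus $\prec$ is smooth and $\min_\prec C=\{x\in C\mid C\in J_x\}$. In particular, minimal elements of $C$ are normal for $C$, so $C\ds D$ implies $\min_\prec C\subseteq D$.

Conversely, let $C\nds D$. By (N1), some $x\notin D$ is normal for $C$. By (N2), the ideal generated by $C$ is a scope of $x$. Some $y$ of the same type therefore has $C\in J_y$, and $y\in(\min_\prec C)\setminus D$. Hence $\prec$ induces $\ds$. \qed

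\subsection{If part, modular case}

Let $\ds$ be rational, and take a carrier satisfying (E1) and (E2). We first note:
\begin{itemize}
\item[(N4)] If $x$ is normal for $C$ and $y$ is normal for $D$, then $x$ or $y$ is normal for $C\cup D$.
\end{itemize}
Indeed, $C\cup D$ is not null, so $C\cup D\nds\lnot C$ or $C\cup D\nds\lnot D$, and (N3) applies.

Taking $x=y$, we see that the sets for which $x$ is normal are closed under binary unions. If there are any, then by (N2) the ideal they generate is the greatest scope of $x$. So the assignment of Lemma~\ref{Lem:Label} exists without the assumption of sufficiency. As above, $\prec$ is a smooth order inducing $\ds$. It remains to show that it is modular.

The ideals $J_x$ form a chain. Otherwise, take $C\in J_x\setminus J_y$ and $D\in J_y\setminus J_x$, enlarged so that $x\in C$ and $y\in D$. By (N4), $C\cup D$ belongs to $J_x$ or to $J_y$, a contradiction.

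Next, $J_x\subsetneq J_y$ implies $y\prec x$. Here $J_y$ is a scope, so $y\in U_y$. Suppose that $y\in U_x$. Take $C\in J_x$ containing $x$ and $y$, and $G\in J_y\setminus J_x$ including $C$. As $y\in C$ is normal for $G$, we have $G\nds\lnot C$. By (N3), $x$ is normal for $G$, so $G\in J_x$, a contradiction.

The converse implication is immediate. Hence $x$ and $y$ are incomparable iff $J_x=J_y$, which is a transitive condition. \qed

\section{Proof of Theorem~\ref{Thm:Twelve}}

\subsection{Only-if part}

Every relation with a carrier is admissible. The remaining properties were verified in Appendix~\ref{App:Sound}. \qed

\subsection{If part}

A \emph{labelled graph} has a non-empty set of nodes, a binary relation for each role name, and for each node a label, which is the type of some object in some interpretation. It is \emph{coherent} if:
\begin{itemize}
\item[(G1)] a concept ${\geq}n\,R.C$ of the logic is in the label of $x$ iff $x$ has at least $n$ $R$-neighbours with $C$ in their labels;
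\item[(G2)] each nominal of the logic is in the label of exactly one node.
\end{itemize}
In a coherent graph, interpret concept names and nominals according to the labels. (Without nominals, interpret individual names arbitrarily.) By induction on concepts, the type of each node is then its label.

\begin{lemma}[$*$]\label{Lem:Carrier}
In each of the twelve logics, an admissible preferential relation has a carrier.
\end{lemma}
\begin{proof}
Let $C$ be non-null. By Lemma~\ref{Lem:Null}, $C$ is jointly satisfiable with the negations of any finitely many null concepts. By compactness, some object $x_C$ of some interpretation satisfies $C$ and no null concept. Let $W_C$ be the graph of the objects reachable from $x_C$ along roles of the logic, labelled by their types. If one of them satisfied a null concept $D$, then $x_C$ would satisfy some $\exists R_1\ldots\exists R_l.D$, which is null by (Norm).

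The disjoint union $W$ of the graphs $W_C$ is non-empty, since $\top$ is not null. It satisfies (G1), and the concepts occurring in its labels are exactly the non-null ones. Without nominals, we are done.

With nominals, (Nom) for $C=\bot$ shows that $\{a\}$ is non-null, so it occurs in a label. Also by (Nom), all labels containing $\{a\}$ are equal to one type $t_a$. We now secure (G2) without changing the set of concepts that occur.

Suppose there are no inverse roles. For each of the types $t_a$, keep one node with that label, delete the others, and redirect their incoming edges to the node kept. The successors of any node lay in a single $W_C$, where each nominal occurs at most once. So no two of them are merged, and (G1) is preserved.

Suppose there are inverse roles. Then $W_C$ is a connected component of its interpretation. If $\{a\}$ occurs in $W_C$, a concept $D$ occurs in $W_C$ iff $t_a$ contains some $\exists R_1\ldots\exists R_l.D$ with $l\geq0$. Thus two components that share a nominal have the same set of occurring concepts. Keep exactly one component for each set of occurring concepts. The result is coherent.
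\end{proof}

Together with Theorem~\ref{Thm:General}, this proves the modular case. For the preferential case, we enlarge the atoms as far as the logic permits. Call a finite atom \emph{rigid} if it is the extension of:
\begin{itemize}
\item a nominal, in case~2 of Theorem~\ref{Thm:Twelve};
\item a $1$-bounded concept, in case~3;
\item an $m$-bounded concept, where $m$ is the size of the atom, in case~4.
\end{itemize}
In case~1, no atom is rigid.

\begin{lemma}[$*$]\label{Lem:Inflate}
For every interpretation $\I$, there is an interpretation $\I'$ with the same empty concepts in which every finite atom is rigid.
\end{lemma}
\begin{proof}
Let the \emph{kernel} $K$ be the union of the rigid atoms of $\I$. It contains the instances of all nominals. Take as nodes the pairs $(x,i)\in\Delta^\I\times\mathbb{N}$, identifying $(x,i)$ with $(x,0)$ when $x\in K$. Label $(x,i)$ with the type of $x$. For $(x,y)\in r^\I$, draw an $r$-edge from $(x,i)$ to $(y,i)$ for every $i$, with one exception: if the logic has no inverse roles and $x\in K$, use only $i=0$.

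Condition (G2) is clear. The number of $R$-neighbours of $(x,i)$ labelled with $C$ equals the number of $R$-neighbours of $x$ in $C^\I$, unless the logic has inverse roles, $x\in K$, and $x$ has an $R$-neighbour $y\in C^\I\setminus K$. In that situation the new number is infinite. So (G1) can fail only if, in addition, $x$ satisfies a concept ${\leq}p\,R.C$ of the logic. Necessarily $p\geq1$, so the logic is \DL{ALCOIF} or \DL{ALCOIQ}. We show that then $y\in K$, a contradiction. Let $E$ be a concept witnessing that the atom of $x$ is rigid.

In \DL{ALCOIF}, we have $p=1$. The concept $C\sqcap\exists R^-.(E\sqcap{\leq}1\,R.C)$ is $1$-bounded and holds of $y$, so $y\in K$.

In \DL{ALCOIQ}, let $m=|E^\I|$. All elements of $E^\I$ satisfy ${\leq}p\,R.C$. Hence $(C\sqcap\exists R^-.E)^\I$ is finite, and $y$ lies in a finite atom $G^\I$. Since $E^\I$ and $G^\I$ are atoms, all elements of $E^\I$ have the same number $s\geq1$ of $R$-neighbours in $G^\I$, and all elements of $G^\I$ have the same number $t\geq1$ of $R^-$-neighbours in $E^\I$. Counting edges gives $|G^\I|=ms/t$. Put
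\[
G'=G\sqcap{\geq}t\,R^-.(E\sqcap{\leq}s\,R.G).
\]
Its extension in $\I$ is $G^\I$. In any interpretation, at most $ms$ $R$-edges lead from instances of $E\sqcap{\leq}s\,R.G$ to instances of $G$, and each instance of $G'$ receives at least $t$ of them. So $G'$ is $(ms/t)$-bounded, $G^\I$ is rigid, and $y\in K$.

The graph is therefore coherent, and defines an interpretation $\I'$ realising the same types as $\I$. Objects outside $K$ have infinitely many copies. So every finite atom of $\I'$ meets $K\times\{0\}$, and is the single copy of a rigid atom of $\I$, defined by the same concept.
\end{proof}

Apply Lemma~\ref{Lem:Inflate} to the carrier from Lemma~\ref{Lem:Carrier}. In each case of Theorem~\ref{Thm:Twelve}, the postulates say that a concept witnessing the rigidity of an atom of size $m$ has capacity $m$. Concepts with the same extension in a carrier are interchangeable, so the new carrier is sufficient. Theorem~\ref{Thm:General} concludes the proof. \qed

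\begin{proof}[Proof of Remark~\ref{Rem:SH}]
The role axioms are first-order, so the compactness arguments can be carried out within their models. The graphs in Lemmas~\ref{Lem:Carrier} and~\ref{Lem:Inflate} satisfy the role inclusions, and the role $R$ in the counting arguments is simple because $p\geq1$. Close the edge relations of these graphs under the role axioms. Simple roles gain no edges. A new $R$-edge $(x,y)$ comes from a path of old $S$-edges, for a transitive subrole $S$ of $R$. If $C$ labels $y$, then (G1) puts $\exists S\ldots\exists S.C$, and hence $\exists R.C$, in the label of $x$. So the graphs remain coherent.
\end{proof}

\section{Proofs of results in Section~\ref{Lower}}

Put $H_0=\forall r.\bot$ and $H_{i+1}=\exists r.H_i$. On a finite $r$-path, $H_i$ holds exactly of the object $i$ steps from the end.

\begin{proof}[Proof of Theorem~\ref{Thm:Width}]
Let $\I$ be the disjoint union of two $r$-graphs. The first is the complete $k$-ary tree of depth $d$, with edges from parents to children. It has $m$ leaves. The second is a path $b_m\to\cdots\to b_0$, whose set of nodes, the \emph{markers}, we denote by $M$. All individual names, among them $o$, denote the root. All concept names and other role names are empty. Define
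\[
T_0=\{o\},\qquad T_{j+1}=\exists r^-.T_j,\qquad E=T_d,\qquad B_i=H_i\sqcap\lnot(T_0\sqcup\cdots\sqcup T_d).
\]
Then $E^\I$ is the set of leaves and $B_i^\I=\{b_i\}$. The automorphisms of $\I$ act transitively on each level of the tree, so every extension contains all the leaves or none. Put
\[
f(X)=\begin{cases}X\setminus E^\I&\text{if }|X\cap M|\geq2,\\ X&\text{otherwise,}\end{cases}
\qquad\qquad C\ds D\ \text{ iff }\ f(C^\I)\subseteq D^\I .
\]

\emph{The relation is not induced.} Suppose $\PI$ induces it. The negation of ${\leq}k\,r.\top$ is null, so every object of $\PI$ has at most $k$ $r$-successors. Hence $|E^\PI|\leq k^d=m$, and $E$ has capacity $m$ by Appendix~\ref{App:Sound}. But the $m+1$ concepts $C_i=E\sqcup B_i$ satisfy $C_i\nds\lnot E$ for all $i$, and $C_i\sqcup C_j\ds\lnot E$ for all $i<j$.

\emph{The relation is locally induced.} Let $S\subseteq M$ have one or two elements. Consider the singletons $\{b\}$ with $b\in M\setminus S$, together with $S$ itself if $|S|=2$. In both cases these are exactly $m$ sets. Assign them bijectively to the leaves, writing $F_x$ for the set of the leaf $x$. Let $\PI_S$ be $\I$ with the order whose only pairs are
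\[
b\prec x\qquad\text{for each leaf $x$ and each } b\in M\setminus F_x .
\]
This is a finite strict partial order, and hence smooth.

Let $X=C^\I$, and assume $X\cap M\neq S$. All non-leaves of $X$ are minimal in $X$. If $X$ contains the leaves, the leaf $x$ is minimal iff $X\cap M\subseteq F_x$. Since $X\cap M\neq S$, such a leaf exists iff $|X\cap M|\leq1$. As $D^\I$ contains all leaves or none, $\min_\prec X\subseteq D^\I$ iff $f(X)\subseteq D^\I$. Thus $\PI_S$ agrees with $\ds$ on every pair $(C,D)$ with $C^\I\cap M\neq S$.

There are $\binom{m+2}{2}$ choices of $S$. Given a rule of smaller width, some $S$ differs from $C^\I\cap M$ for all its left-hand sides $C$. If the rule is sound, it holds of $\PI_S$, and hence of $\ds$. Since $\binom{m+2}{2}>3$, this also shows that $\ds$ is preferential.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Width}]
The rules in a characterisation are sound, so the first claim follows by taking $k=2$ and $d$ large. For the second, take $k=m$ and $d=1$. The concept $\exists r^-.(\{o\}\sqcap{\leq}m\,r.\top)$ is $m$-bounded and has the same extension in $\I$ as $E$. So the relation above violates (Cap$_m$).
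\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Quant}]
Use the construction above with $k=2$ and $m=2^{q+1}$, with one change: the markers are now isolated objects, and $B_i$ is a concept name interpreted as $\{b_i\}$. The same argument shows that $\ds$ is not induced and satisfies all sound rules of width at most $q$.

Delete $b_m$ to obtain $\I'$, and define $\ds'$ from $\I'$ in the same way. This relation is induced: take the singletons of the $m$ remaining markers as the sets $F_x$. It now suffices to show that $\ds$ and $\ds'$ satisfy the same quantified postulates of rank at most $q$. We use the $q$-round Ehrenfeucht--Fra\"{\i}ss\'e game, in which the players choose concepts.

In both interpretations, the extensions are exactly the unions of some levels of the tree with an arbitrary set of markers. After $j$ rounds, the chosen concepts divide the markers on each side into $2^j$ cells. Duplicator maintains two conditions: corresponding concepts agree on the tree, and corresponding cells have equal size or both have size at least $2^{q+1-j}$.

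This holds initially. In round $j+1$, let $h=2^{q-j}$. Duplicator copies Spoiler's choice on the tree, and copies the split of each cell whose counterpart has equal size. Any other two corresponding cells have size at least $2h$. If Spoiler splits off a part of size less than $h$, Duplicator splits off a part of the same size. Otherwise Duplicator makes both parts of size at least $h$.

After $q$ rounds, corresponding cells have equal size or both have size at least $2$. Consider a term in the chosen concepts. Its two values agree on the tree, which is a connected component. Whether it holds of a marker depends only on the marker's cell, and in the same way on both sides, because markers are isolated and unnamed. The truth of $s\ds t$ is determined by the values of $s$ and $t$ on the tree, by whether $s$ holds of at least two markers, and by whether $s\sqcap\lnot t$ holds of some marker. So all atomic formulas agree, and Duplicator wins.
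\end{proof}

\section{Proofs of results in Section~\ref{Ent}}

\begin{proof}[Proof of Corollary~\ref{Cor:Calculus}]
The rules are sound. For completeness, consider the relation formed by the derivable DCIs. If $\top$ is null, every DCI is derivable, by Lemma~\ref{Lem:Null} and (RW). Otherwise the relation is preferential and admissible. By Theorem~\ref{Thm:Twelve}, some preferential interpretation satisfies exactly the derivable DCIs. It satisfies $\KB$ and refutes every underivable DCI.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Premises}]
Let $B$ be a concept name. For $0\leq i\leq n$, put $B_i=B\sqcap H_i$ and $A_i=\exists r.B_i$. Let $\alpha$ be $A_0\ds\bot$, and let $\KB_n$ consist of
\[
B_i\sqcup A_{i+1}\ds A_{i+1}\quad(0\leq i<n),\qquad A_0\sqcup A_n\sqsubseteq\{o\},\qquad A_0\sqcap A_n\sqsubseteq\bot .
\]
In a model of $\KB_n$, if $A_i$ is non-empty and $i<n$, then $B_i$ is non-empty. So $B_i\sqcup A_{i+1}$ has a minimal element, which lies in $A_{i+1}$. If $A_0$ were non-empty, $A_n$ would therefore be non-empty too, and $o$ would lie in both. Hence $\KB_n$ preferentially entails $\alpha$.

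For $0\leq i\leq n$, let $S_i$ be an $r$-path consisting of an object $a_i$, an object $b_i$, and $i$ further objects, in that order. Let $\mathcal{S}$ be the disjoint union of these paths, with $B$ interpreted as $\{b_0,\ldots,b_n\}$ and all other concept and role names empty. Then $A_i$ defines $\{a_i\}$ and $B_i$ defines $\{b_i\}$. Order $\mathcal{S}$ by the pairs $a_{i+1}\prec b_i$ for $i<n$.

Evaluate every nominal in $\mathcal{S}$ as if it were a concept name with extension $\{a_0,a_n\}$. Then $\mathcal{S}$ is not an interpretation. However, any union of its paths that contains exactly one of $S_0$ and $S_n$ is an interpretation, and its objects satisfy the same concepts there as in $\mathcal{S}$.

Let $\Gamma$ be the set of DCIs true in $\mathcal{S}$. It includes $\KB_n$ and omits $\alpha$. It suffices to show that, if $\Gamma_0\subseteq\Gamma$ has at most $n-2$ members and $C\ds D$ is not in $\Gamma$, then some modular interpretation satisfies $\Gamma_0$ and refutes $C\ds D$. Fix an object $w$ of $\mathcal{S}$ that is minimal in $C$ and lies outside $D$. We first build a finite preferential model of $\Gamma_0$ in which $w$ keeps these properties.

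\emph{Case 1: $w\notin S_0$.} Delete $S_0$. No object of $S_0$ lies below another object, so the remaining objects are minimal in the same concepts as before.

\emph{Case 2: $w\in S_0$.} For each left-hand side $G$ in $\Gamma_0$, record the least $i\geq1$ such that $a_i$ satisfies $G$, if there is one. At most $n-2$ indices are recorded, so some $j\in\{2,\ldots,n\}$ is not. Keep $S_0,\ldots,S_{j-1}$ with their order, and add the pairs
\[
a_i\prec b_{j-1}\qquad(1\leq i<j).
\]
This is a strict partial order. The only object whose predecessors have changed is $b_{j-1}$, which is not $w$. Suppose $b_{j-1}$ was a non-minimal instance in $\mathcal{S}$ of a left-hand side $G$ in $\Gamma_0$. Then $a_j$ satisfies $G$. Since $j$ was not recorded, so does some $a_i$ with $1\leq i<j$, and $b_{j-1}$ is still non-minimal. Hence no left-hand side in $\Gamma_0$ gains a minimal element, and $\Gamma_0$ holds.

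In either case, extend the order to a linear one that lists first the predecessors of $w$, then $w$, and then the other objects. Sets of minimal elements can only shrink, so $\Gamma_0$ still holds, and $w$ is still minimal in $C$. A finite linear order is smooth and modular, so this is the required interpretation.

Every $(n-2)$-ary derivation from $\KB_n$ thus stays within $\Gamma$, and never reaches $\alpha$.
\end{proof}

\end{document}
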